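\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\mathrm{Lip}_n}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{Uniform Limit Behaviour of Non-Symmetric Lipschitz Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
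\maketitle

\begin{abstract}
We determine, up to universal constants, how far a Lipschitz statistic of
$(q(1/n,X_1),\dots,q(1,X_n))$ can deviate from its mean, uniformly over an
arbitrary class of integrable real functions $q$. The answer is the expected
supremum of the sequential empirical measure process plus a Wasserstein packing
radius of the one-dimensional laws. No symmetry, weak interaction or entropy
condition is imposed. For classes that are bounded in $L_2$ and do not depend on
time, the second term is $O(n^{-1/3})$, and this rate is attained by a Donsker
class. We also characterize the classes over which all Lipschitz statistics are
asymptotically tight at rate $\sqrt n$.
\end{abstract}

\section{Introduction}

Let $X_1,X_2,\dots$ be independent observations with common law $\nu$ on a
measurable space $U$. Let $\cQ$ be a class of measurable real functions on
$[0,1]\times U$ such that $q(s,\cdot)\in L_1(\nu)$ for every $s$. Put
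\[
q(\X)=\bigl(q(1/n,X_1),q(2/n,X_2),\dots,q(1,X_n)\bigr),\qquad
\Pn(q)=\frac1n\sum_{i=1}^n q(i/n,X_i).
\]
The family $\{\Pn(q):q\in\cQ\}$ is the \textit{sequential empirical measure
process}. With $\bar q(s,x)=q(s,x)-\nu(q(s,\cdot))$, its uniform deviation from
its mean has expectation
\[
r_n(\cQ)=E\sup_{q\in\cQ}|\Pn(\bar q)|.
\]

\medskip

\noindent The measure $\Pn$ records the time of each observation, so it can
represent statistics that are not symmetric. This led El-Dakkak [2008] to study
it, with a view to uniform results for such statistics. He proved uniform laws of
large numbers and functional central limit theorems for the linear functionals
$\Pn(q)$, when $\cQ$ consists of products $h(s)g(x)$ satisfying
Vapnik-\v{C}ervonenkis conditions.

Here we treat the non-symmetric statistics themselves. Let $\Lip$ be the set of
all $F:\mathbb R^n\to\mathbb R$ such that
\[
|F(y)-F(z)|\le\frac1n\sum_{i=1}^n|y_i-z_i|,\qquad y,z\in\mathbb R^n .
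\]
Up to normalization, this set contains cumulative sum statistics, $L$-statistics
with bounded scores, $V$-statistics with time-dependent Lipschitz kernels, passage
times, and the optimal value of any penalized fit with a Lipschitz loss. For a
single bounded $q$, the inequality of McDiarmid [1989] shows that all these
statistics concentrate at the rate $n^{-1/2}$ of the sample mean. We ask what
happens uniformly in $q$, that is, we ask for the size of
\[
\Delta_n(\cQ)=\sup_{F\in\Lip}E\sup_{q\in\cQ}\bigl|F(q(\X))-EF(q(\X))\bigr| .
\]
Our main result, Theorem \ref{main}, states that for every $\cQ$ and every $n$,
\begin{equation}
\Delta_n(\cQ)\asymp r_n(\cQ)+\kappa_n(\cQ),\label{formula}
\end{equation}
with universal constants. The quantity $\kappa_n(\cQ)$ is a packing radius computed
from the laws of the individual variables $q(i/n,X_1)$. Thus the joint behaviour
of the functions in $\cQ$ affects nonlinear statistics only through its effect on
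the sample mean. In particular, for a class $\cG$ of functions of $x$ alone in the
unit ball of $L_2(\nu)$,
\[
r_n(\cG)\le\Delta_n(\cG)\le C\bigl(r_n(\cG)+n^{-1/3}\bigr).
\]
The exponent $1/3$ cannot be improved. The term $n^{-1/3}$ can be dropped when all
the functions in $\cG$ have the same law.

\medskip

\noindent The closest earlier results are those of Maurer [2015] and Maurer and
Pontil [2019], recalled in Section \ref{ulln}. They bound the uniform deviation of
a nonlinear statistic whose mixed second differences are of order $n^{-2}$.
Formula (\ref{formula}) removes that hypothesis for real-valued classes and gives
the exact cost of doing so. Uniform bounds for Lipschitz compositions and for
Wasserstein distances have been obtained by Chu and Raginsky [2023], Boedihardjo
[2024] and Bartl and Mendelson [2026]. For linear functionals of a Gaussian vector,
the case of equal laws goes back to Gordon [1988] and Schechtman [1989], who exploit
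the Gaussian structure.

The upper bound in (\ref{formula}) rests on two new steps. The first is a Bernstein
inequality for $F(\Y)-F(\Y')$, where $\Y$ and $\Y'$ are coupled product samples with
the same real marginals. The second is a form of chaining in which each link is
rearranged so that its two ends have the same law. The chain to be rearranged comes
from the decomposition theorem of Bednorz and Martynek [2022], in the form given by
Talagrand [2021]. Chu and Raginsky make a related use of its precursor, the theorem
of Bednorz and Lata{\l}a [2014].

\medskip

\noindent We use the following notation. The uniform measure on $\{1/n,\dots,1\}$
is $\lambda_n$, and $\|\cdot\|_p$ is the norm of $L_p(\lambda_n\otimes\nu)$. For
functions on $[0,1]\times(0,1)$, Lebesgue measure takes the place of $\nu$. We write
$q^*(s,\cdot)$ for the quantile function of $q(s,X_1)$, and
\[
W_n(q,q')=\|q^*-q'^*\|_1 .
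\]
This is the average over $i$ of the $1$-Wasserstein distances between the laws of
$q(i/n,X_1)$ and $q'(i/n,X_1)$. The letters $C$ and $c$ denote positive universal
constants that may change from line to line, and $\sigma_1,\sigma_2,\dots$ are
independent random signs, independent of the observations. Classes are taken to be
countable. For an uncountable class, an expected supremum means the supremum of the
expected maxima over finite subclasses.

Section \ref{ulln} contains the main theorem, its consequences and examples.
Section \ref{fclt} deals with weak convergence. The proofs of the two new theorems
are in Section \ref{proofs}.

\section{Uniform laws of large numbers\label{ulln}}

We first recall what is known under weak interactions. Let $D^i_{y,y'}F$ be the
difference between the values of $F$ when its $i$th argument is set to $y$ and to
$y'$.

\begin{theorem}
\textbf{(Maurer and Pontil 2019).} Let $\cG$ be a finite class of functions from
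$U$ to $I\subset\mathbb R$, and let $F:I^n\to\mathbb R$ satisfy
$|D^i_{y,y'}F|\le M|y-y'|$ and $n|D^l_{z,z'}D^i_{y,y'}F|\le J|y-y'|$ for all $i\ne l$.
Then, with $\gamma_i$ independent standard normal variables,
\[
E\sup_{g\in\cG}\bigl(F(g(\X))-EF(g(\X))\bigr)\le\sqrt{2\pi}\,(2M+J)\,
E\sup_{g\in\cG}\sum_{i=1}^n\gamma_ig(X_i).
\]
\end{theorem}

\noindent Their theorem also covers vector-valued classes. It gives the rate of the
sample mean when $M$ and $J$ are of order $1/n$. For $F\in\Lip$, however, $J$ may be
of order one. One can instead apply McDiarmid's inequality on a net, but for a
general bounded Donsker class this gives only $o(n^{-1/4})$.

To state our result we need the interpolation functional
\[
K(f,t)=\inf\bigl\{\|f_1\|_1+t\|f_2\|_2:f=f_1+f_2\bigr\},\qquad t>0 .
\]
It depends only on the law of $|f|$, and
\begin{equation}
(t\wedge1)\|f\|_1\le K(f,t)\le\|f\|_1\wedge t\|f\|_2 .\label{Kbounds}
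\end{equation}

\begin{definition}
The number $\kappa_n(\cQ)$ is the supremum of all $\eps\ge0$ for which there are
$N\ge2$ and $q_1,\dots,q_N\in\cQ$ such that
\begin{equation}
W_n(q_j,q_l)\ge\eps\quad(j\ne l),\qquad
K\Bigl(\bar q_j,\sqrt{n^{-1}\log_2N}\Bigr)\ge\eps\quad(1\le j\le N).\label{packing}
\end{equation}
\end{definition}

\noindent Suppose that the norms $\|\bar q\|_1$ and $\|\bar q\|_2$ stay away from
zero and infinity, and let $N(\eps)$ be the packing number of $(\cQ,W_n)$. By
(\ref{Kbounds}), $\kappa_n$ then has the order of
$\sup_{\eps\le1}\min\{\eps,\sqrt{n^{-1}\log N(\eps)}\}$. This is the solution of the
equation $n\eps^2=\log N(\eps)$, familiar from estimation theory (Le Cam [1973]).

\begin{theorem}
\label{main}For every class $\cQ$ and every $n\ge1$,
\[
c\bigl(r_n(\cQ)+\kappa_n(\cQ)\bigr)\le\Delta_n(\cQ)\le C\bigl(r_n(\cQ)+\kappa_n(\cQ)\bigr).
\]
The upper bound also holds for statistics that depend on the law of $q$. Namely, if
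$F_q\in\Lip$ and $\sup_y|F_q(y)-F_{q'}(y)|\le W_n(q,q')$ for all $q,q'\in\cQ$, then
\begin{equation}
E\sup_{q\in\cQ}\bigl|F_q(q(\X))-EF_q(q(\X))\bigr|\le C\bigl(r_n(\cQ)+\kappa_n(\cQ)\bigr).
\label{lawdep}
\end{equation}
\end{theorem}

\noindent The term $\kappa_n$ has a simple origin. A statistic can identify from the
data which of $N$ separated laws it is looking at, and then evaluate a different
linear functional for each law. The theorem says that nothing worse can happen.

If $|q|\le1$ on $\cQ$, McDiarmid's inequality shows that
$\sup_q|F(q(\X))-EF(q(\X))|$ exceeds its mean by more than $\sqrt{2u/n}$ with
probability at most $e^{-u}$. Hence, for a uniformly bounded class, \textit{the
uniform strong law holds for every sequence $F_n\in\Lip$ if and only if
$r_n(\cQ)+\kappa_n(\cQ)\to0$.}

\begin{corollary}
\label{equal}If, for each $i$, the law of $q(i/n,X_1)$ is the same for all
$q\in\cQ$, then $r_n(\cQ)\le\Delta_n(\cQ)\le Cr_n(\cQ)$.
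\end{corollary}

\noindent Indeed, $\kappa_n=0$ in this case. By Kantorovich-Rubinstein duality, the
corollary has the following consequence. However $\hat q\in\cQ$ is selected from
the data, $\hat q(\X)$ can be coupled with a vector $\Y$ having the common product
law, in such a way that $E\,n^{-1}\sum_i|\hat q(i/n,X_i)-Y_i|\le Cr_n(\cQ)$.

\begin{corollary}
\label{cube}If $\cG$ is a subset of the unit ball of $L_2(\nu)$, then
$\kappa_n(\cG)\le Cn^{-1/3}$, and so $\Delta_n(\cG)\le C(r_n(\cG)+n^{-1/3})$. In
particular, $\Delta_n(\cG)=O(n^{-1/3})$ if $\cG$ is also a Donsker class.
\end{corollary}

\begin{proof}
Each $g^*$ is nondecreasing with $\|g^*\|_2\le1$, so
$|g^*(v)|\le(v\wedge(1-v))^{-1/2}$. For $m\ge1$, consider the two intervals where
$2^{-m-1}\le v\wedge(1-v)\le2^{-m}$. On each of them the functions $g^*$ have an
$\eta$-net in $L_1$ of log-cardinality at most $C2^{-m/2}/\eta$, by the entropy bound
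for bounded monotone functions (van der Vaart and Wellner [1996], Theorem 2.7.5).
Taking $\eta=c\eps2^{-m/4}$ and summing over $m$ gives $\log N(\eps)\le C/\eps$.
Thus (\ref{Kbounds}) and (\ref{packing}) imply $n\eps^2\le\log_2N\le C/\eps$.
\end{proof}

\begin{example}
\label{monotone}Let $\nu$ be uniform on $[0,1]$ and let $\cG$ be the Donsker class
of nondecreasing functions from $[0,1]$ to $[0,1]$. Then $r_n\asymp n^{-1/2}$ but
$\Delta_n\asymp n^{-1/3}$. To see this, let $\Lambda(x)=(x\wedge(1-x))_+$, $m\ge4$,
and
\[
g_\omega(x)=x+\frac1m\sum_{a=1}^m\omega_a\Lambda(mx-a+1),\qquad\omega\in\{0,1\}^m .
\]
These functions belong to $\cG$ and are their own quantile functions. Moreover
$\|\bar g_\omega\|_1\ge1/8$, and $W_n(g_\omega,g_{\omega'})$ is the Hamming distance
between $\omega$ and $\omega'$ divided by $4m^2$. The Varshamov-Gilbert bound
provides $e^{m/8}$ words at mutual distance at least $m/4$. Hence
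$\kappa_n\ge c\min(1/m,\sqrt{m/n})$, and we take $m=\lceil4n^{1/3}\rceil$.
\end{example}

\noindent We now turn to product classes
$\cH\cdot\cG=\{h(s)g(x):h\in\cH,\ g\in\cG\}$. Note that the main term in the next
estimate carries the constant one.

\begin{corollary}
\label{products}Let $\cH$ be any class of functions from $[0,1]$ to $[-1,1]$, and
let $\cG$ be any subset of $L_1(\nu)$. Then
\[
\sup_{g\in\cG}r_n(\cH\cdot g)\le r_n(\cH\cdot\cG)\le
\sup_{g\in\cG}r_n(\cH\cdot g)+C\bigl(r_n(\cG)+\kappa_n(\cG)\bigr).
\]
\end{corollary}

\begin{proof}
Apply (\ref{lawdep}) to $F_g(y)=\sup_{h\in\cH}|n^{-1}\sum_ih(i/n)(y_i-\nu(g))|$.
\end{proof}

\begin{remark}
El-Dakkak [2008] asks whether the uniform strong law for the sets $B\times A$, with
$A$ in a Vapnik-\v{C}ervonenkis class, persists when $B$ ranges over an arbitrary
class $\mathcal B$ of regular Borel sets. Suppose that $0<\nu(A)<1$ for some $A$ in
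the class. By Corollaries \ref{cube} and \ref{products}, symmetrization and the
contraction principle, the law with centering $\lambda_n(B)\nu(A)$ holds exactly when
\[
\frac1nE\sup_{B\in\mathcal B}\Bigl|\sum_{i:\,i/n\in B}\sigma_i\Bigr|\longrightarrow0 .
\]
It therefore fails for the class of all finite unions of intervals. This qualitative
statement can also be reached by elementary covering arguments.
\end{remark}

\begin{example}
Let $0<\beta\le1$, and let $\cH$ consist of all $h$ with $|h|\le1$ and
$|h(s)-h(s')|\le|s-s'|^\beta$. Let $\cG$ be a Donsker class bounded by one that
contains a function $g_0$ of positive variance. Then, with constants depending on
$\beta$ and $\cG$,
\[
\Delta_n(\cH\cdot\cG)\asymp n^{-\beta/(2\beta+1)} .
\]
Indeed, $W_n(hg,h'g')\le\sup|h-h'|+W_n(g,g')$, so that
$\log N(\eps)=O(\eps^{-1/\beta})$. This bounds $\kappa_n$. A uniform net of $\cH$
gives the same bound for each $r_n(\cH\cdot g)$, and Corollary \ref{products} then
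gives it for $r_n(\cH\cdot\cG)$. For the lower bound, use
$W_n(hg_0,h'g_0)\ge\|g_0\|_1\lambda_n(|h-h'|)$ for $h,h'\ge0$, and argue as in
Example \ref{monotone} with
$h_\omega(s)=\frac12+\frac12m^{-\beta}\sum_a\omega_a\Lambda(ms-a+1)$ and
$m=\lceil n^{1/(2\beta+1)}\rceil$.
\end{example}

\noindent Our proof uses in an essential way that the functions are real-valued;
see Remark \ref{circle}. We leave the following question open.

\medskip

\textbf{Problem.} What is the order of $\Delta_n(\cQ)$ for classes of functions with
values in $\mathbb R^2$?

\section{Functional central limit theorems\label{fclt}}

Let $\cG\subset L_2(\nu)$ be a countable class of functions that do not depend on
time. To a sequence $F=(F_n)$ with $F_n\in\Lip$ we associate the processes
\[
Z_n^F(g)=\sqrt n\,\bigl(F_n(g(\X))-EF_n(g(\X))\bigr),\qquad g\in\cG .
\]
When $F_n$ is the sample mean, $Z_n^F$ is the usual empirical process. In general
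$\operatorname{Var}Z_n^F(g)\le\|\bar g\|_2^2$, by the Efron-Stein inequality.
Convergence of the finite-dimensional laws depends on the particular statistic, and
the limit need not be Gaussian. The question that concerns the class is asymptotic
tightness, in the sense of van der Vaart and Wellner [1996], Section 1.3.

List the \textit{distinct} nondegenerate laws of the variables $g(X_1)$, $g\in\cG$,
and let $v_1,v_2,\dots$ be their variances. The list may be finite.

\begin{theorem}
\label{tight}The following statements are equivalent.
\begin{enumerate}
\item[(i)] For every sequence $F_n\in\Lip$, the processes $Z_n^F$ are asymptotically
tight in $\ell^\infty(\cG)$.
\item[(ii)] $\cG$ is a Donsker class, and $\sum_j\exp(-\eta/v_j)<\infty$ for every
$\eta>0$.
\end{enumerate}
When they hold, $Z_n^F$ converges weakly in $\ell^\infty(\cG)$ as soon as its
finite-dimensional laws converge.
\end{theorem}

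\begin{example}
The series condition is automatic when the functions in $\cG$ have finitely many
laws. This covers the evaluations $X\mapsto X(\theta)$ of a stationary process, the
functionals $X\mapsto\langle X,\theta\rangle$, $|\theta|=1$, of a rotation invariant
vector, and any class whose members have been transformed to be uniform. For such
classes, the functional central limit theorem for the sample mean implies
asymptotic tightness for every Lipschitz statistic.
\end{example}

\begin{example}
Let $\nu$ be uniform on $[0,1]$ and let $\cG$ consist of the indicators of $[0,t]$,
$t$ rational. The series diverges, so the class of Donsker's own theorem does not
satisfy (i). Here $W_n(\mathbf 1_{[0,t]},\mathbf 1_{[0,t']})=|t-t'|$, and Theorem
\ref{main} gives $\Delta_n(\cG)\asymp\sqrt{n^{-1}\log n}$ for $n\ge2$.
\end{example}

\section{Proofs\label{proofs}}

\subsection{Ancillary lemmas}

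Throughout, we put
\[
N_k=2^{2^k},\qquad t_k=\sqrt{2^k/n},\qquad\tau_b(y)=\max(-b,\min(y,b)),
\]
and
\[
R_n(\cD)=E\sup_{d\in\cD}\Bigl|\frac1n\sum_{i=1}^n\sigma_id(i/n,X_i)\Bigr| .
\]
Symmetrization gives $R_n(\{\bar q:q\in\cQ\})\le2r_n(\cQ)$. For symmetrization and
the contraction principle we refer to Ledoux and Talagrand [1991], Lemma 6.3 and
Theorems 4.4 and 4.12.

We use the following standard facts. For $1\le p\le\infty$,
$\|f^*-g^*\|_p\le\|f-g\|_p$. The functional $K(f,t)$ is a norm in $f$, is
nondecreasing in $t$, and satisfies $K(f,at)\le aK(f,t)$ for $a\ge1$. By duality,
\begin{equation}
K(f,t)=\max\bigl\{(\lambda_n\otimes\nu)(fw):\|w\|_\infty\le1,\ \|w\|_2\le t\bigr\}.
\label{dual}
\end{equation}
Finally, if $\xi_1,\dots,\xi_n$ are independent with values in $[0,b]$, then
$e^x\le1+2x$ on $[0,1]$ yields
\begin{equation}
P\Bigl(\sum_i\xi_i>2\sum_iE\xi_i+bu\Bigr)\le e^{-u},\qquad u>0.\label{positive}
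\end{equation}

Here is the decomposition theorem. It is due to Bednorz and Martynek [2022] for
empirical processes. We use the version for independent, not necessarily
identically distributed, random functions given by Talagrand [2021], Chapter 11. The
symbols $\gamma_1$ and $\gamma_2$ denote the generic chaining functionals.

\begin{theorem}
\label{decomposition}\textbf{(Bednorz and Martynek 2022; Talagrand 2021).} Let
$\cD$ be a finite class of functions on $[0,1]\times U$ that contains $0$. Each
$d\in\cD$ can be written $d=d^1+d^2$ in such a way that, with
$\cD^1=\{d^1:d\in\cD\}$,
\[
E\max_{d\in\cD}\Pn(|d^2|)+\frac{\gamma_2(\cD^1,\|\cdot\|_2)}{\sqrt n}
+\frac{\gamma_1(\cD^1,\|\cdot\|_\infty)}{n}\le CR_n(\cD).
\]
\end{theorem}

\noindent After a translation we may assume that $0^1=0$. Take the common refinement
of two almost optimal admissible sequences of partitions, shift the index by one,
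and choose a point in each cell. This produces a universal constant $C_0$ and maps
$\pi_k$ on $\cD$, $k\ge0$, with $\pi_0=0$ and $\pi_k$ taking at most $N_k$ values,
such that $E\max_d\Pn(|d^2|)\le C_0R_n(\cD)$ and, for every $d\in\cD$,
\begin{equation}
\sum_{k\ge0}\Bigl(t_k\|d^1-\pi_kd\|_2+t_k^2\|d^1-\pi_kd\|_\infty\Bigr)\le C_0R_n(\cD).
\label{chain}
\end{equation}
For $\cD=\{0,\bar q\}$, the term $k=0$ shows that
\begin{equation}
K(\bar q,t_0)\le4C_0r_n(\cQ),\qquad q\in\cQ.\label{first}
\end{equation}

The next lemma is the basic estimate of the paper. For exchangeable pairs it follows
from McDiarmid's inequality, applied conditionally on the unordered pairs. The point
is that equality of the two laws is enough. Identically distributed pairs have also
been studied by Baslingker and Vir\'ag [2026], in connection with the Efron-Stein
inequality.

\begin{lemma}
\label{pair}Let $(Y_i,Y_i')$, $1\le i\le n$, be independent pairs of integrable real
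variables. Assume that $Y_i$ and $Y_i'$ have the same law, that $|Y_i-Y_i'|\le b$,
and that $n^{-1}\sum_iE(Y_i-Y_i')^2\le v^2$. Then, for all $F\in\Lip$ and $u>0$,
\[
P\Bigl(|F(\Y)-F(\Y')|>3v\sqrt{u/n}+4bu/n\Bigr)\le3e^{-u}.
\]
\end{lemma}

\begin{proof}
We may assume $b>0$. Put $G=nF$ and fix $0<\theta\le1/(2b)$. We claim that
\begin{equation}
E\exp\Bigl(\theta\bigl(G(\Y)-G(\Y')\bigr)-\theta^2\sum_i(Y_i-Y_i')^2\Bigr)\le1.
\label{expo}
\end{equation}
By truncation and Fatou's lemma, it suffices to treat bounded $G$.

Let $\varphi_1,\varphi_2$ be bounded $1$-Lipschitz functions on $\mathbb R$, and set
\[
\alpha=e^{\theta\varphi_1},\qquad\zeta=e^{-\theta\varphi_2},\qquad
B(y)=\int_0^y\alpha(z)\zeta'(z)\,dz .
\]
The function $B$ is Lipschitz, and
\[
\alpha(y)\zeta(y)+B(y')-B(y)=\alpha(y)\zeta(y')+\int_y^{y'}\bigl(\alpha(z)-\alpha(y)\bigr)\zeta'(z)\,dz .
\]
We have $|\alpha(z)-\alpha(y)|\le\alpha(y)(e^{\theta|z-y|}-1)$ and, for almost every
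$z$, $|\zeta'(z)|\le\theta\zeta(y')e^{\theta|y'-z|}$. So, if
$t=\theta|y-y'|\le1/2$, the last integral is bounded in absolute value by
\[
\alpha(y)\zeta(y')\int_0^t(e^s-1)e^{t-s}\,ds=\alpha(y)\zeta(y')(te^t-e^t+1)
\le\tfrac34t^2\alpha(y)\zeta(y').
\]
Since $1-\frac34t^2\ge e^{-t^2}$ for $t\le1/2$, we obtain
\[
\alpha(y)\zeta(y')e^{-\theta^2(y-y')^2}\le\alpha(y)\zeta(y)+B(y')-B(y).
\]
Substitute $(Y_i,Y_i')$ for $(y,y')$. As $EB(Y_i')=EB(Y_i)$,
\begin{equation}
Ee^{\theta(\varphi_1(Y_i)-\varphi_2(Y_i'))-\theta^2(Y_i-Y_i')^2}
\le Ee^{\theta(\varphi_1(Y_i)-\varphi_2(Y_i))}.\label{onecoord}
\end{equation}

Now let
\[
I_m=E\exp\Bigl(\theta G(\Y)-\theta G(Y_1,\dots,Y_m,Y'_{m+1},\dots,Y_n')
-\theta^2\sum_{i>m}(Y_i-Y_i')^2\Bigr).
\]
Conditioning on all pairs except the $m$th and applying (\ref{onecoord}) gives
$I_{m-1}\le I_m$. Since $I_n=1$, this proves (\ref{expo}).

Apply Markov's inequality to (\ref{expo}) for $G$ and $-G$, and apply
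(\ref{positive}) to the variables $(Y_i-Y_i')^2$. With probability at least
$1-3e^{-u}$,
\[
|G(\Y)-G(\Y')|\le\theta(2nv^2+b^2u)+u/\theta .
\]
The choice $\theta=\sqrt{u/(2nv^2+4b^2u)}$ is admissible and completes the proof.
\end{proof}

\begin{remark}
\label{circle}The lemma is false on the circle $\mathbb R/2\pi\mathbb Z$. Let $Y_i$
be uniform, $Y_i'=Y_i+\pi/n$ and $F(y)=n^{-1}\sin(\sum_iy_i)$. Then
$|F(\Y)-F(\Y')|=2|F(\Y)|$ is of order $n^{-1}$, whereas the bound would be of order
$n^{-3/2}$.
\end{remark}

\noindent The last lemma serves for the lower bounds. It merges several statistics
into one that recognizes the law of its input.

\begin{lemma}
\label{glue}Let $N\ge2$, let $W_n(q_j,q_l)\ge\eps$ for $1\le j<l\le N$, and let
$0<a\le\eps/4$. There are events $A_1,\dots,A_N$, determined by the observations,
such that
\[
P(A_j^c)\le\min\Bigl\{\frac{16}{\eps}K\Bigl(\bar q_j,\sqrt{n^{-1}\log_2N}\Bigr),\
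\frac{16N\|\bar q_j\|_2^2}{n\eps^2}\Bigr\}
\]
and the following holds. For any $\ell_1,\dots,\ell_N\in\Lip$ there is $F\in\Lip$
with $|F|\le a$ and $F(q_j(\X))=\tau_a(\ell_j(q_j(\X)))$ on $A_j$, for every $j$.
\end{lemma}

\begin{proof}
For $j<l$, Kantorovich-Rubinstein duality provides a function
$\phi_{jl}(y)=n^{-1}\sum_i\phi_{jli}(y_i)$, with each $\phi_{jli}$ $1$-Lipschitz,
such that $E\phi_{jl}(q_j(\X))\ge\eps/2$ and $E\phi_{jl}(q_l(\X))\le-\eps/2$. Put
$\phi_{lj}=-\phi_{jl}$, and define
\[
\chi_j=a\wedge\min_{l\ne j}(\phi_{jl})_+,\qquad F=\sum_{j=1}^N\tau_{\chi_j}(\ell_j).
\]
The open sets $\{\chi_j>0\}$ are disjoint. The $j$th summand belongs to $\Lip$ and
vanishes outside $\{\chi_j>0\}$. A segment joining two different sets of this family
contains a point where $F$ vanishes, so $F\in\Lip$.

Let
\[
\xi_j=\max_{l\ne j}\bigl|\phi_{jl}(q_j(\X))-E\phi_{jl}(q_j(\X))\bigr|,\qquad
A_j=\{\xi_j\le\eps/4\}.
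\]
On $A_j$ we have $\chi_j(q_j(\X))=a$, which gives the required identity. The second
bound on $P(A_j^c)$ follows from Chebyshev's inequality. For the first,
symmetrization gives $E\xi_j\le2E\max_l|n^{-1}\sum_i\sigma_ic_{li}|$, with
coefficients satisfying $|c_{li}|\le|\bar q_j(i/n,X_i)|$. If $\bar q_j=f_1+f_2$, split
each $c_{li}$ into two parts bounded by $|f_1(i/n,X_i)|$ and $|f_2(i/n,X_i)|$. The
subgaussian maximal inequality yields
\[
E\xi_j\le2\|f_1\|_1+2\sqrt{2n^{-1}\log(2N)}\,\|f_2\|_2 .
\]
Hence $E\xi_j\le4K(\bar q_j,\sqrt{n^{-1}\log_2N})$, and Markov's inequality applies.
\end{proof}

\subsection{A maximal inequality}

\begin{proposition}
\label{maximal}Let $J_1,J_2,\dots$ be disjoint index sets with $|J_m|\le N_m$. For
each $j\in\bigcup_mJ_m$, let $F_j\in\Lip$, let $f_j$ be a function and let $\cD_j$ be a
class of functions. Put $\cD=\bigcup_j\cD_j$. Suppose that
\[
W_n(f_j+d,f_j)\le\eps\quad\text{and}\quad K(d,t_m)\le\eps\qquad
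\text{whenever }j\in J_m,\ d\in\cD_j .
\]
Then
\[
E\sup_j\sup_{d\in\cD_j}\bigl|F_j((f_j+d)(\X))-F_j(f_j(\X))\bigr|\le C\bigl(\eps+R_n(\cD)\bigr).
\]
\end{proposition}

\begin{proof}
We may assume that there are finitely many pairs $(j,d)$ and, after increasing
$\eps$, that $\eps>C_0R_n(\cD)$. Apply Theorem \ref{decomposition} and
(\ref{chain}) to $\cD\cup\{0\}$. Then $E\max_d\Pn(|d^2|)\le\eps$, and in particular
$\|d^2\|_1\le\eps$. Steps 1 to 3 construct some objects for a fixed pair $j\in J_m$,
$d\in\cD_j$. Inequalities between functions hold almost everywhere.

\medskip
\noindent\textit{Step 1: regular radii.} Put $a_l=\|d^1-\pi_ld\|_\infty$, so that
$\sum_l2^la_l\le n\eps$. Let $w(x)=\min(2^{x/2},4^x)$. Define $\rho_k$ as the
smallest number of the form $n\eps2^{z/2}$, $z\in\mathbb Z$, that is at least
\[
\max\Bigl\{n\eps4^{-k},\ \sup_{l\ge0}a_lw(l-k)\Bigr\}.
\]
We have $w(x)\le2^x$, $\sqrt2\le w(x)/w(x-1)\le4$ for integer $x$, and
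$\sum_{x\in\mathbb Z}2^{-x}w(x)<5$. Therefore
\begin{equation}
\rho_0=n\eps,\qquad a_k\le\rho_k\le\frac{\eps}{t_k^2},\qquad
\frac{\rho_k}{\rho_{k+1}}\in\{\sqrt2,2,2\sqrt2,4\},\qquad
\sum_{k\ge0}t_k^2\rho_k\le10\eps.\label{radii}
\end{equation}
In particular, $(\rho_0,\dots,\rho_k)$ has at most $4^k$ possible values.

\medskip
\noindent\textit{Step 2: truncation.} Put $b=\eps/t_m^2$ and $e=\tau_{3b}(d^1)$.
Since $K(d^1,t_m)\le2\eps$, the function $d^1$ is the sum of a function with $L_1$
norm at most $3\eps$ and a function with $L_2$ norm at most $3\sqrt{\eps b}$. Using
$(x-b/4)_+\le x^2/b$, we find
\begin{equation}
\|(|d^1|-b/4)_+\|_1\le12\eps,\qquad\|e\|_2\le6\sqrt{\eps b}.\label{trunc}
\end{equation}
To control the part that has been removed, define
\[
\psi_k=\max_{0\le l\le k}\bigl(|\pi_ld|-2\rho_l\bigr)_+ .
\]
Then $\psi_0=0$ and $(|d^1|-3\rho_k)_+\le\psi_k\le(|d^1|-\rho_k)_+$, so that
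$0\le\psi_k-\psi_{k-1}\le3\rho_{k-1}$. Let $k_0$ be the first index with
$\rho_{k_0}\le b$. As $m\ge1$, we have $k_0\ge1$, and thus $\rho_{k_0}>b/4$. It
follows that
\begin{equation}
|d^1-e|\le\psi_{k_0},\qquad\|\psi_{k_0}\|_1\le12\eps.\label{psi}
\end{equation}

\medskip
\noindent\textit{Step 3: a chain whose links preserve the law.} Put $g=f_j+e$ and
\[
g_{m-1}=f_j,\quad\beta_{m-1}=3b;\qquad
g_k=f_j+\tau_{3b}(\pi_kd),\quad\beta_k=2\rho_k\quad(k\ge m).
\]
Since $\rho_m\le b$, we have $\beta_{k+1}\le\beta_k/\sqrt2$ for all $k\ge m-1$. Also
$\|g-g_{m-1}\|_\infty\le\beta_{m-1}$, and $\|g-g_k\|_\infty\le\rho_k$ for $k\ge m$. By
(\ref{chain}), (\ref{radii}) and (\ref{trunc}),
\begin{equation}
\sum_{k\ge m-1}t_k^2\beta_k\le22\eps,\qquad\sum_{k\ge m-1}t_k\|g-g_k\|_2\le7\eps.
\label{sums}
\end{equation}
Let $D=|f_j^*-g^*|$. Then
\[
\|D\|_1\le W_n(f_j,f_j+d)+\|d^2\|_1+\|d^1-e\|_1\le14\eps .
\]

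Set $Q_{m-1}=f_j^*$. For $k\ge m$, let $Q_k$ be the pointwise projection of
$Q_{k-1}$ onto the interval $[g_k^*-\rho_k,\,g_k^*+\rho_k]$. This interval contains
$g^*$, so $Q_k$ lies between $Q_{k-1}$ and $g^*$. Consequently,
\begin{equation}
|Q_k-g^*|\le D\wedge\beta_k\quad(k\ge m-1),\qquad
|Q_k-Q_{k-1}|\le\beta_{k-1},\qquad\sum_{k\ge m}|Q_k-Q_{k-1}|\le D.\label{lazy}
\end{equation}
The geometric decay of $\beta_k$ gives $\sum_k(D\wedge\beta_k)^2/\beta_k\le7D$.
Hence
\begin{equation}
\sum_{k\ge m-1}t_k\|D\wedge\beta_k\|_2\le
\sum_{k\ge m-1}\Bigl(t_k^2\beta_k+\frac{\|D\wedge\beta_k\|_2^2}{\beta_k}\Bigr)\le C\eps.
\label{Dsum}
\end{equation}

Enlarge the probability space by independent uniform variables
$\Theta_1,\dots,\Theta_n$, the same for all pairs $(j,d)$. If $H$ is the
distribution function of $\xi=g_k(i/n,X_i)$, put
$V_{k,i}=H(\xi-)+\Theta_i(H(\xi)-H(\xi-))$. This variable is uniform on $(0,1)$, it
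is a function of $(X_i,\Theta_i)$, and $g_k^*(i/n,V_{k,i})=g_k(i/n,X_i)$ almost
surely. Writing $Q(\V_k)=(Q(i/n,V_{k,i}))_{i\le n}$, define
\[
\Y_k=Q_k(\V_k)\quad(k\ge m-1),\qquad\Y_k'=Q_{k-1}(\V_k)\quad(k\ge m).
\]
Then $\Y_{m-1}=f_j(\X)$. Also $\Y_k\to g(\X)$, because for $k\ge m$ their
coordinates differ by at most $2\rho_k$.

The $i$th coordinates of $\Y_{k-1}$ and $\Y_k'$ have the same law, and these pairs
are independent for different $i$. Moreover,
\[
\Y_{k-1}-\Y_k'=(Q_{k-1}-g_{k-1}^*)(\V_{k-1})+(g_{k-1}-g_k)(\X)+(g_k^*-Q_{k-1})(\V_k).
\]
By (\ref{lazy}) and the contraction property of quantile functions, the pair
$(\Y_{k-1},\Y_k')$ satisfies the hypotheses of Lemma \ref{pair} with uniform bound
$6\beta_{k-1}$ and quadratic mean bound
\[
s_k=2\|D\wedge\beta_{k-1}\|_2+2\|g-g_{k-1}\|_2+2\|g-g_k\|_2 .
\]

\medskip
\noindent\textit{Step 4: the union bound.} The function $\psi_k-\psi_{k-1}$ is
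determined by the list $(\pi_ld,\rho_l)_{l\le k}$. For $k\ge m$, the functions
$Q_{k-1},Q_k$ and the vectors $\Y_{k-1},\Y_k',\Y_k$ are determined by this list and by
$j\in J_1\cup\dots\cup J_k$; the function $g$ is not used in their definition. As
$(j,d)$ varies, there are thus at most $\exp(C2^k)$ possibilities at level $k$.

Apply (\ref{positive}) and Lemma \ref{pair} to each possibility, with $u2^k$ in
place of $u$ and with its actual uniform and quadratic mean norms. For $u\ge C$, we
obtain an event of probability at least $1-e^{-u}$ on which, for all pairs $(j,d)$,
\begin{align*}
\Pn(\psi_k-\psi_{k-1})&\le2\|\psi_k-\psi_{k-1}\|_1+3ut_k^2\rho_{k-1}&&(k\ge1),\\
|F_j(\Y_k)-F_j(\Y_k')|&\le2\|Q_k-Q_{k-1}\|_1+ut_k^2\beta_{k-1}&&(k\ge m),\\
|F_j(\Y_k')-F_j(\Y_{k-1})|&\le3\sqrt u\,t_ks_k+24ut_k^2\beta_{k-1}&&(k\ge m).
\end{align*}
Sum the first line over $k\le k_0$. By (\ref{radii}) and (\ref{psi}), this gives
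$\Pn(|d^1-e|)\le Cu\eps$. Sum the other two lines over $k\ge m$. By (\ref{sums}),
(\ref{lazy}) and (\ref{Dsum}), this gives $|F_j(g(\X))-F_j(f_j(\X))|\le Cu\eps$. On the
same event, therefore,
\[
\bigl|F_j((f_j+d)(\X))-F_j(f_j(\X))\bigr|\le\Pn(|d^2|)+Cu\eps
\]
for all $(j,d)$. Integration in $u$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem \protect\ref{main}}

We write $r_n$, $\kappa_n$ and $\Delta_n$ without their argument. The sample mean
belongs to $\Lip$, so $\Delta_n\ge r_n$.

\medskip
\noindent\textbf{The upper bound.} It suffices to prove (\ref{lawdep}). Put
$\eps=\kappa_n+4C_0r_n$, which we may assume to be finite. Define the \textit{level}
of $q$ as the least $m\ge0$ for which $K(\bar q,t_m)>\eps$, or as $\infty$ if there is
no such $m$. By (\ref{first}), no function has level $0$.

If $q$ has level $\infty$, then $\|\bar q\|_1\le\eps$ by (\ref{Kbounds}). Comparing
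$F_q(q(\X))$ with the value of $F_q$ at the mean vector gives
\[
|F_q(q(\X))-EF_q(q(\X))|\le\Pn(|\bar q|)+\|\bar q\|_1 .
\]
By symmetrization and contraction, the expected supremum of the right side over
these functions is at most $2\eps+8r_n$.

If $q$ has finite level $m$, then $\eps<K(\bar q,t_m)\le\sqrt2\eps$. Among the
functions of level $m$, choose a maximal family $(q_j)_{j\in J_m}$ with mutual
$W_n$-distances greater than $\eps$. Since $\kappa_n\le\eps$, we have $|J_m|<N_m$.
Assign each $q$ of level $m$ to an index $j\in J_m$ with $W_n(q,q_j)\le\eps$.

We apply Proposition \ref{maximal} on $(U^2,\nu\otimes\nu)$, with observations
$(X_i,X_i')$. Take $F_j=F_{q_j}$ and $f_j(s,x,x')=q_j(s,x')$, and let $\cD_j$ consist
of the functions
\[
d(s,x,x')=\bar q(s,x)-\bar q_j(s,x'),\qquad q\text{ assigned to }j .
\]
Then $f_j+d=\tilde q$, where $\tilde q(s,x)=\bar q(s,x)+\nu(q_j(s,\cdot))$. The
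difference $\tilde q-q$ depends only on $s$, and
$\|\tilde q-q\|_1\le W_n(q,q_j)\le\eps$. Thus
\[
W_n(f_j+d,f_j)\le2\eps,\qquad K(d,t_m)\le3\eps,\qquad R_n(\cD)\le4r_n .
\]
The proposition, followed by Jensen's inequality in $\X'$, yields
\[
E\sup_j\sup_{q\text{ assigned to }j}\bigl|F_{q_j}(\tilde q(\X))-EF_{q_j}(q_j(\X))\bigr|\le C\eps .
\]
Finally, $|F_q(q(\X))-F_{q_j}(\tilde q(\X))|\le2\eps$. Coupling the coordinates by
their quantile functions also gives $|EF_q(q(\X))-EF_{q_j}(q_j(\X))|\le2\eps$. This
proves (\ref{lawdep}).

\medskip
\noindent\textbf{The lower bound.} For $x\in\mathbb R^n$, let
$K_{1,2}(x,s)=\inf\{|x'|_1+s|x''|_2:x=x'+x''\}$, with unnormalized $\ell_1$ and
$\ell_2$ norms. Montgomery-Smith [1990] proved that
\[
P\Bigl(\sum_i\sigma_ix_i\ge cK_{1,2}(x,s)\Bigr)\ge c\,e^{-Cs^2},\qquad s>0 .
\]
Take for $s$ a small multiple of $\sqrt{\log_2M}$. We obtain universal constants
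$c_0\in(0,1]$ and $k_1\ge1$ such that
\begin{equation}
P\Bigl(\sum_i\sigma_ix_i\ge c_0K_{1,2}\bigl(x,\sqrt{\log_2M}\bigr)\Bigr)\ge\frac2M,
\qquad M\ge N_{k_1}.\label{MS}
\end{equation}

Let $q_1,\dots,q_N$ satisfy (\ref{packing}) with $\eps>0$, and put
$\delta=\eps/512$. We must show that $\Delta_n\ge c\delta$. Since $\Delta_n\ge r_n$, we
may assume that $r_n\le\eta\delta$, where $\eta\le1/64$ is a small universal
constant.

We first select a subfamily. Let $k(j)$ be the least $k$ with
$K(\bar q_j,t_k)\ge\delta$. By (\ref{first}), $k(j)\ge k_1$ if $\eta$ is small enough.
By minimality, $K(\bar q_j,t_{k(j)})\le2\delta$. Now (\ref{packing}) implies
$K(\bar q_j,t/512)\ge\delta$ for $t=\sqrt{n^{-1}\log_2N}$. Therefore
$t_{k(j)-1}<t/512$, and so $N_{k(j)}^2\le N$. As $N_0+\dots+N_k\le N_k^2$ for every
$k$, some value $k$ is taken by at least $N_k$ indices. After relabelling, we have
$M=N_k\ge N_{k_1}$ functions with
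\[
\delta\le K(\bar q_j,t_k)\le2\delta,\qquad1\le j\le M .
\]
Apply Lemma \ref{glue} to them with $a=c_0\delta/8$. Then $P(A_j^c)\le1/16$.

Let $w_j$ attain the maximum in (\ref{dual}) for $K(\bar q_j,t_k)$. Call $j$
\textit{good} if $A_j$ occurs and
\[
\Pn(w_j^2)\le16t_k^2,\qquad\Pn(w_j\bar q_j)\ge\delta/2 .
\]
The first inequality fails with probability at most $1/16$. By symmetrization and
contraction, $E|\Pn(w_j\bar q_j)-K(\bar q_j,t_k)|\le4r_n$, so the second fails with
probability at most $8\eta\le1/8$. Each $j$ is thus good with probability at least
$3/4$. With probability at least $1/2$, there are at least $M/2$ good indices. If $j$
is good, pairing any decomposition of $\bar q_j(\X)$ with $w_j(\X)$ shows that
\[
K_{1,2}\bigl(\bar q_j(\X),\sqrt{\log_2M}\bigr)\ge n\delta/8 .
\]

Take independent signs $\sigma_{ji}$, independent of the observations, and let $F$
be the function that Lemma \ref{glue} associates with
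\[
\ell_j(y)=\frac1n\sum_{i=1}^n\sigma_{ji}\bigl(y_i-\nu(q_j(i/n,\cdot))\bigr).
\]
Given the observations, the events $\{\ell_j(q_j(\X))\ge a\}$ are independent. By
(\ref{MS}), each has conditional probability at least $2/M$ when $j$ is good. Hence,
with probability at least $\frac12(1-e^{-1})\ge\frac14$, we have $F(q_j(\X))=a$ for
some $j$. We can therefore fix the signs so that
\[
E\max_{j\le M}|F(q_j(\X))|\ge a/4 .
\]
For fixed signs, splitting the sum according to the sign and using Jensen's
inequality gives $E|\ell_j(q_j(\X))|\le2r_n$. Thus $|EF(q_j(\X))|\le2r_n+a/16$ for every
$j$. We conclude that $\Delta_n\ge3a/16-2r_n$. Together with $\Delta_n\ge r_n$, this
gives $\Delta_n\ge a/16$, as required.\ \rule{0.5em}{0.5em}

\subsection{Proof of Theorem \protect\ref{tight}}

The last assertion is the usual criterion for weak convergence in $\ell^\infty(\cG)$.
References to numbered statements of van der Vaart and Wellner [1996] are marked VW.

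\medskip
\noindent\textbf{(ii) implies (i).} Each sequence $Z_n^F(g)$ has mean zero and bounded
variance. By VW, Theorem 1.5.6, it suffices to find finite partitions of $\cG$ for
which the expected largest oscillation of $Z_n^F$ on a cell has arbitrarily small
upper limit.

Let $\cG'=\{\bar g:g\in\cG\}\cup\{0\}$, which is a Donsker class. By VW, Corollary
2.3.12, and symmetrization,
\[
\omega(\delta)=\limsup_{n\to\infty}\sqrt n\,
R_n\bigl(\{f-f':f,f'\in\cG',\ \|f-f'\|_2\le\delta\}\bigr)\longrightarrow0
\qquad(\delta\downarrow0).
\]
Furthermore, $\cG'$ can be partitioned into $M(\delta)$ sets of $L_2$-diameter at most
$\delta$, where $\delta^2\log M(\delta)\to0$ (Ledoux and Talagrand [1991], Corollary
3.19).

Arrange the $v_j$ in nonincreasing order, and extend a finite list by zeros. The
series condition implies $v_j\log j\to0$. Fix $L\ge1$, and let $\cG_0$ be the set of
functions whose law is not among the first $L$ nondegenerate laws. Among any $N$
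distinct laws arising from $\cG_0$, one has variance at most $v_{L+N}$. By
(\ref{Kbounds}) and Theorem \ref{main},
\[
\limsup_{n\to\infty}E\sup_{g\in\cG_0}|Z_n^F(g)|\le
C\Bigl(\omega(\sqrt{v_{L+1}})+\sup_{N\ge2}\sqrt{v_{L+N}\log_2N}\Bigr).
\]
The right side is small when $L$ is large. We use $\cG_0$ as one cell.

Divide $\cG\setminus\cG_0$ into at most $LM(\delta)$ cells, each consisting of
functions with a common law and having $L_2$-diameter at most $\delta$. Choose $f_j$ in
the $j$th cell, and let $\cD_j$ be the set of differences $g-f_j$ with $g$ in that
cell. Let $m\ge1$ be the least integer with $LM(\delta)\le N_m$. Proposition
\ref{maximal} applies with all indices in $J_m$, with $F_j=F_n$, and with
$\eps=\delta t_m$. Since $EF_n(g(\X))$ is constant on each cell,
\[
\limsup_{n\to\infty}E\max_j\sup_{g\in f_j+\cD_j}|Z_n^F(g)-Z_n^F(f_j)|\le
C\Bigl(\delta\sqrt{\log(2LM(\delta))}+\omega(\delta)\Bigr).
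\]
For fixed $L$ this tends to zero with $\delta$, which proves (i).

\medskip
\noindent\textbf{(i) implies (ii).} Taking for $F_n$ the sample mean shows that $\cG$
is Donsker. Suppose that the list of nondegenerate laws is infinite, and choose
$g_j\in\cG$ with the $j$th law. Let $h_j(s)=(-1)^{\lfloor2^js\rfloor}$ and
\[
\ell_{n,j}(y)=\frac1n\sum_{i=1}^nh_j(i/n)\bigl(y_i-\nu(g_j)\bigr).
\]
We have $\lambda_n(h_jh_l)\to0$ for $j\ne l$. By Lindeberg's theorem, the
finite-dimensional laws of $(\sqrt n\,\ell_{n,j}(g_j(\X)))_{j\ge1}$ converge to those of
a sequence $(\Gamma_j)$ of independent centered normal variables with variances $v_j$.

Fix $N\ge2$. The smallest distance $\eps>0$ between the laws of $g_1,\dots,g_N$ does
not depend on $n$. Let $F_{n,N}$ be given by Lemma \ref{glue} for these functions,
with $a=\eps/4$ and the statistics $\ell_{n,j}$. For $j\le N$, the identity
$F_{n,N}(g_j(\X))=\ell_{n,j}(g_j(\X))$ holds outside an event of probability $O(1/n)$.
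Since $|F_{n,N}|\le a$ and $E\ell_{n,j}(g_j(\X))^2=v_j/n$, the Cauchy-Schwarz
inequality gives
\[
E\bigl|F_{n,N}(g_j(\X))-\ell_{n,j}(g_j(\X))\bigr|=O(1/n).
\]
Put $F_n=F_{n,N(n)}$, where $N(n)\to\infty$ sufficiently slowly. The
finite-dimensional laws of $(Z_n^F(g_j))_{j\ge1}$ then converge to those of
$(\Gamma_j)$.

By (i), $(\Gamma_j)$ is a tight Gaussian element of $\ell^\infty(\mathbb N)$. Its
intrinsic metric equals $\sqrt{v_j+v_l}$ for $j\ne l$. By VW, Example 1.5.10,
$\mathbb N$ is totally bounded for this metric, and almost all paths are uniformly
continuous. Total boundedness forces $v_j\to0$. Uniform continuity then makes
$(\Gamma_j)$ a Cauchy sequence, so $\Gamma_j\to0$ almost surely. By independence and
the Borel-Cantelli lemma, $\sum_jP(|\Gamma_j|>\sqrt\eta)<\infty$ for every $\eta>0$.
Since $P(|\Gamma_j|>\sqrt\eta)\ge c\exp(-\eta/v_j)$, the series in (ii)
converges.\ \rule{0.5em}{0.5em}

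\end{document}
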